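\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\def\cD{\mathcal{D}}\def\cL{\mathcal{L}}\def\cN{\mathcal{N}}\def\cX{\mathcal{X}}
\def\E{\mathbb{E}}\def\eps{\epsilon}
\def\Swap{\mathrm{Swap}}\def\KL{\mathrm{KL}}\def\tO{\widetilde O}

\title{Strongly Adaptive Swap Regret on Arbitrary Decision Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that, on any decision set, swap regret can be controlled on all time intervals at once, at the rate that discretization gives for one known horizon. If mixtures of $N(\eps)$ fixed decisions match every decision up to loss $\eps$, then against an oblivious adversary a single learner has swap regret $\tO(\inf_\eps\{\eps|I|+\sqrt{N(\eps)|I|}\})$ on every interval $I$. For Lipschitz losses on any compact metric space, this is optimal up to logarithmic factors at every interval length. The proof is nonconstructive. Unlike its counterpart for ordinary regret, the result fails against adaptive adversaries and does not follow from a static bound.
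\end{abstract}

\section{Introduction}

A learner in a changing environment should do well over every stretch of time. In many applications, doing well means more than competing with one fixed decision. Calibration of forecasts and convergence to correlated equilibrium both require that each decision be nearly best \emph{on the rounds in which it was taken}~\cite{fv97,bm}.

Let $\cD$ be a decision set and $\cL$ a class of losses $\cD\to[0,1]$. In round $t=1,\dots,T$ the learner picks $x_t\in\cD$, possibly at random, and then observes $f_t\in\cL$. Its \emph{swap regret} on an interval $I$ is
\[
\Swap(I):=\sup_{\sigma:\cD\to\cD}\ \sum_{t\in I}\big(f_t(x_t)-f_t(\sigma(x_t))\big).
\]
Ordinary regret allows only constant maps $\sigma$. A learner is \emph{strongly adaptive} if its guarantee on every $I$ is the static guarantee for horizon $|I|$, up to factors polylogarithmic in $T$.

For ordinary regret, strong adaptivity is well understood. After the work of Hazan and Seshadhri~\cite{hs} and Daniely et al.~\cite{dgs}, Jun et al.~\cite{jun} showed that any black-box with regret $cn^\alpha$ can be turned into a learner with regret $O(c|I|^\alpha+\sqrt{|I|\log T})$ on every $I$.

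For swap regret with $N$ decisions, the time selection functions of Blum and Mansour~\cite{bm} give $\tO(\sqrt{N|I|})$. Infinite decision sets are handled by discretizing at a resolution tuned to the horizon. Fishelson et al.~\cite{fish} obtain the static rates in Table~\ref{tab} this way. Better static rates are known in one dimension, for convex losses~\cite{hsw} and for $\ell_1$ calibration~\cite{ddfgko}. Tree algorithms give slower static rates that depend only mildly on the dimension~\cite{ddfg,pr}.

These results do not combine, because short and long intervals call for different resolutions. A long interval needs a fine grid. On a short interval, a learner with a fine grid may use each decision just once. The map $\sigma$ then corrects every round separately, and the swap regret is linear.

In this paper we show that one learner can serve all resolutions. Our contributions are as follows.
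\begin{itemize}
\item For \emph{every} pair $(\cD,\cL)$, the discretization bound holds on all intervals simultaneously (Theorem~\ref{thm:main}). No convexity or metric is assumed. The same method gives multiclass calibration on all intervals (Corollary~\ref{cor:cal}).
\item The bound is optimal for Lipschitz losses on every compact metric space, and for smooth losses in every dimension, even if the interval is known in advance (Theorem~\ref{thm:lower}). For convex losses it is optimal up to a shift of the dimension by one (Theorem~\ref{thm:convex}).
\item A static swap regret bound does not suffice for strong adaptivity (Theorem~\ref{thm:nobox}). Strong adaptivity is also impossible against an adversary that sees past decisions, already on $[0,1]$ (Theorem~\ref{thm:adaptive}).
\end{itemize}
Our learner knows $T$ and is obtained from the minimax theorem for a finite game. We make no claim of computational efficiency, and we have not optimized the logarithmic factors.

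\begin{table}[h]\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|c|}\hline
Losses in dimension $d$ & Static~\cite{fish} & All intervals (ours) & Lower bound (ours)\\\hline
Lipschitz & $\frac{d+1}{d+2}$ & $\frac{d+1}{d+2}$ & $\frac{d+1}{d+2}$\\
Smooth & $\frac{d+2}{d+4}$ & $\frac{d+2}{d+4}$ & $\frac{d+2}{d+4}$\\
Convex Lipschitz & $\frac{d+1}{d+2}$ & $\frac{d+1}{d+2}$ & $\frac{d}{d+1}$\\
Linear & $\frac{d+1}{d+3}$ & $\frac{d+1}{d+3}$ & \\
Squared ($\ell_2$ calibration) & $\frac{d}{d+2}$ & $\frac{d}{d+2}$ & \\\hline
\end{tabular}
\caption{Exponents of swap regret, in $T$ for the static column and in $|I|$ for the others.}\label{tab}
\end{table}

\subsection{Preliminaries}

Write $[a..b]=\{a,\dots,b\}$ and $[T]=[1..T]$, with $T\ge2$. Put $H:=\lceil3\log_2T\rceil+2$. The notation $\tO$ hides powers of $H$ and, where a dimension $d$ appears, factors depending on $d$. Unless stated otherwise the adversary is \emph{oblivious}: it fixes $f_1,\dots,f_T$ in advance.

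A finite set $\cN\subseteq\cD$ is an \emph{$\eps$-cover} if each $x\in\cD$ has a random \emph{rounding} $\varrho(x)\in\cN$ with
\[
\E f(\varrho(x))\le f(x)+\eps\qquad\text{for all }f\in\cL .
\]
Let $N(\eps)$ be the least size of an $\eps$-cover, possibly infinite. Note that $N(1)=1$. For $\alpha\in[0,1)$ define
\[
V_\alpha(n):=\inf_{0<\eps\le1}\big\{\eps n+N(\eps)^{1-\alpha}n^\alpha\big\}.
\]
Up to logarithms, $V_{1/2}(n)$ is the static bound from running the algorithm of~\cite{bm} on the best cover.

We use three elementary properties of swap regret. It is nonnegative, it is at most $1$ on a single round, and it is subadditive over adjacent intervals.

\section{Meta Algorithms and Swap Regret}\label{sec:meta}

The analysis of~\cite{dgs,jun} splits regret into the regret of one black-box run and the regret of the meta algorithm to that run. This works because the comparator does not depend on the learner. The comparator $\sigma(x_t)$ does depend on the learner, and no other argument can replace the missing step.

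\begin{thm}[No reduction from static swap regret]\label{thm:nobox}
For every $T$ there is a finite problem $(\cD,\cL)$ with the following properties.
\begin{enumerate}
\item For each $n\le T$, some learner has $\E\,\Swap([n])=O(n^{2/3}\sqrt{\log T})$ on all loss sequences.
\item Let $\tau$ divide $T$. If a learner always has $\E\,\Swap(I)\le\tau/16$ for $|I|=\tau$, then it has $\E\,\Swap([T])\ge T/(256\sqrt\tau)$ on some sequence.
\end{enumerate}
\end{thm}

\paragraph{Nested learners.}
Our black-box will instead have low \emph{ordinary} regret while paying for its changes of decision. A \emph{nested learner} is a randomized learner that acts through orders. At the start of a step it may issue an \emph{order} $(u,m)$, with $u\in\cD$, which covers that step and the next $m-1$. Every step must be covered, and the sets covered by two orders must be disjoint or strictly nested. At step $t$ the learner plays the decision $u_t$ of the shortest order covering $t$.

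Let $A:=4H^2$. The \emph{$\alpha$-priced regret} after $n$ steps of a fixed loss sequence is
\[
\E\Big[\sum_{t\le n}f_t(u_t)+A\sum_{\text{orders }(u,m)\text{ issued by step }n}m^\alpha\Big]-\inf_{u\in\cD}\sum_{t\le n}f_t(u).
\]
Section~\ref{sec:warm} constructs nested learners with small priced regret. Section~\ref{sec:price} shows that their existence implies strongly adaptive swap regret.

\section{Warm Starts Meet Lazy Learning}\label{sec:warm}

Lazy learners couple successive decisions so that they rarely change~\cite{kv,gvw,dm}. We couple decisions along a dyadic tree. Each block starts from a distribution supplied by its parent, like the warm starts in the experiments of~\cite{jun}, and shorter blocks learn faster. The difference in learning rates produces negative regret terms, which pay for the orders.

\begin{center}\fbox{\begin{minipage}{0.93\textwidth}
\textbf{Algorithm 1} (Nested Hedge on a cover $\cN$).
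Treat each epoch $[2^r..2^{r+1}-1]$ separately, as the leaves of a complete binary tree. Set $\eta=\sqrt{H/2^r}/A$.
\begin{itemize}
\item At the root, let $p$ be uniform on $\cN$, draw $u\sim p$, and issue $(u,2^r)$.
\item The left child of a node $v$ inherits $(p_v,u_v)$.
\item Let $v$ have height $j\ge1$, and let $S$ be the total loss function of its left child. The right child gets $p'\propto p_v\exp(-\eta S/(j+1))$. It inherits $u_v$ with probability $\min\{1,p'(u_v)/p_v(u_v)\}$. Otherwise it gets $u'$ drawn proportionally to $[p'-p_v]_+$, and the order $(u',2^{j-1})$ is issued.
\end{itemize}
\end{minipage}}\end{center}

\begin{lem}[Bounded losses]\label{lem:hedge}
On an $\eps$-cover of size at most $T$, Algorithm 1 has $\frac12$-priced regret at most $O(H^{7/2})\sqrt n+\eps n$ for all $n\in[T]$.
\end{lem}

The same idea gives a logarithmic bound for the squared loss.

\begin{lem}[Squared loss]\label{lem:sq}
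Let $\cD=[-4,5]^d$, and let $\cL$ consist of the losses $\|u-y\|^2/(25d)$ with $y\in[0,1]^d$. Some nested learner has $0$-priced regret $O(dH^7)$ for all $n\in[T]$.
\end{lem}

\section{Coping with All Time Scales by Pricing Decisions}\label{sec:price}

As in the minimax proof of calibration~\cite{hart}, we may assume that the loss sequence is drawn from a known prior with finite support. We study the policy that minimizes expected loss plus a charge for using many decisions within a window.

The charge must meet three demands. It must keep the number of decisions small at every time scale. Renaming a decision throughout a window must cost nothing at that scale, so that short windows do not bias long ones. Finally, a brief departure must be cheap at long scales, so that long windows do not slow the reaction to change.

\paragraph{Levels.}
Fix $\alpha$, and let $\eps_k:=(4H+1)^{1-k}$. Let $L$ be the largest $k$ with $\eps_k\ge1/T$ and $N(\eps_k)\le T$. Then $1\le L\le\min\{H,T\}$. For $k\in[L]$, fix an $\eps_k$-cover $\cN_k$ of size $N_k:=N(\eps_k)$, and put
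\[
b_k:=\eps_k^{-1/(1-\alpha)},\qquad n_k:=\text{the least power of two that is at least }N_kb_k .
\]
The \emph{level-$k$ windows} are the intervals $[in_k+1..(i+1)n_k]\cap[T]$. Windows of successive levels are nested, and level-$1$ windows are single rounds. Let $\cX:=\bigcup_k\cN_k$.

\paragraph{Tags and tiers.}
In each round a \emph{policy} uses the past losses to choose a \emph{move} $(i_1,\dots,i_L,x)\in[H]^L\times\cX$. The decision played is $x$. The suffix $(i_k,\dots,i_L,x)$ is the move's \emph{level-$k$ tag}. This tag has \emph{tier} $i_k$ and \emph{price} $4\sum_{j\ge k}\eps_ji_j$. Distinct level-$k$ tags with the same decision have distinct prices, because $\eps_j/\eps_{j+1}>H$.

For a level-$k$ window $Q$, let $D_i(Q)$ be the number of distinct level-$k$ tags of tier $i$ used in $Q$. The \emph{excess} of $Q$ is
\[
X(Q):=\sum_{i<H}[D_i(Q)-N_k]_+ .
\]
Thus tier $H$ is the most expensive tier, but its tags are not counted. The \emph{cost} of a run is
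\begin{equation}\label{cost}
\sum_{t=1}^T\Big(f_t(x_t)+4\sum_{k=1}^L\eps_k\,i_{k,t}\Big)+\sum_{k=1}^L\ \sum_{Q\text{ of level }k}b_k^\alpha\,X(Q).
\end{equation}
We call the last sum the \emph{fees}. Let $\pi$ be a deterministic policy of least expected cost. No randomized policy does better.

The next three lemmas concern $\pi$. Each is proved by comparing $\pi$ with a policy that simulates it and alters some of its moves. A \emph{history} means a prefix of the loss sequence that has positive probability.

\begin{lem}[Few decisions]\label{lem:few}
With probability at least $1-3LT2^{-H}$, for every $k$, at most $18H^3N_k$ distinct decisions are used in each level-$k$ window.
\end{lem}

A level-$k$ tag \emph{straddles} $s$ if it is used both before round $s$ and in or after round $s$, within one level-$k$ window.

\begin{lem}[Few straddling tags]\label{lem:straddle}
Almost surely, for all $k$, $s$ and $x$, at most $k-1$ level-$k$ tags with decision $x$ straddle $s$.
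\end{lem}

An \emph{end time} is a random $\tau\le T$ such that the event $t\le\tau$ is determined by $f_1,\dots,f_{t-1}$.

\begin{lem}[Expected swap regret]\label{lem:exp}
Suppose a nested learner has $\alpha$-priced regret at most $cn^\alpha+\eps_kn$ for all $n\in[T]$. For every history $h$ of length $s-1$ and every end time $\tau$,
\[
\E\big[\Swap([s..\tau])\mid h\big]\le\E\Big[\sum_{x:\,\nu_x\ge1}\big(c\nu_x^\alpha+2\eps_k\nu_x\big)\,\Big|\,h\Big],
\]
where $\nu_x$ is the number of rounds in $[s..\tau]$ with decision $x$.
\end{lem}

The nested learner serves only as a witness that $\pi$ cannot have large swap regret. It is never run by the final learner.

\begin{thm}[Meta theorem]\label{thm:meta}
Let $\alpha\in[0,1)$ and $c\ge1$. Suppose that for each $\eps\in(0,1]$ with $N(\eps)\le T$, some nested learner has $\alpha$-priced regret at most $cn^\alpha+\eps n$ for all $n\in[T]$. Then there is a learner such that, on every loss sequence, with probability at least $1-1/T$,
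\[
\Swap(I)\le O(cH^5)\,V_\alpha(|I|)\qquad\text{for all intervals }I\subseteq[T].
\]
\end{thm}

Combining this with Lemma~\ref{lem:hedge} gives our main result.

\begin{thm}[Strongly adaptive swap regret]\label{thm:main}
There is an absolute constant $C$ such that every $(\cD,\cL,T)$ admits a learner with the following guarantee. On every loss sequence, with probability at least $1-1/T$,
\[
\Swap(I)\le C\log^9T\cdot\inf_{0<\eps\le1}\Big\{\eps|I|+\sqrt{N(\eps)|I|}\Big\}\qquad\text{for all intervals }I\subseteq[T].
\]
\end{thm}

If $N(\eps)=O(\eps^{-p})$, the bound is $\tO(|I|^{(p+1)/(p+2)})$. This gives the first four rows of Table~\ref{tab}.
\begin{itemize}
\item For $1$-Lipschitz losses on $[0,1]^d$, a grid gives $p=d$.
\item For \emph{smooth} losses on $[0,1]^d$, meaning those with $1$-Lipschitz gradient, unbiased rounding to a grid of mesh $\Theta(\sqrt\eps)$ gives $p=d/2$.
\item For $1$-Lipschitz affine losses on a convex body in the unit ball, $p=(d-1)/2$. Indeed, such a body contains a polytope with $O(\eps^{-(d-1)/2})$ vertices at Hausdorff distance at most $\eps$ from it~\cite{bi}.
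\end{itemize}

\begin{cor}[Calibration on all intervals]\label{cor:cal}
Let the outcomes $y_t$ lie in a closed convex set $Y\subseteq[0,1]^d$. Some forecaster with forecasts in $Y$ satisfies, with probability at least $1-1/T$, for all intervals $I$,
\[
\sum_p\nu_p\|\bar y_p-p\|^2=\tO\big(|I|^{\frac d{d+2}}\big),\qquad
\sum_p\nu_p\|\bar y_p-p\|=\tO\big(|I|^{\frac{d+1}{d+2}}\big).
\]
Here $\nu_p$ counts the rounds of $I$ with forecast $p$, and $\bar y_p$ is their mean outcome.
\end{cor}

\paragraph{Discussion.}
In the model of~\cite{fish}, the learner outputs a distribution $\mu_t$ and is charged
\[
\sup_\sigma\sum_{t\in I}\E_{x\sim\mu_t}[f_t(x)-f_t(\sigma(x))].
\]
Take $\mu_t$ to be the law of our learner's decision on input $f_1,\dots,f_{t-1}$. The displayed quantity is then at most $\E\,\Swap(I)$ on every sequence. Since $\mu_t$ is a deterministic function of the past losses, in that model the bound of Theorem~\ref{thm:main} holds surely and against adaptive adversaries.

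In particular, suppose all players of a Lipschitz game with strategies in $[0,1]^d$ use this rule on their expected losses. Then the average joint distribution over \emph{any} interval $I$ is an $\tO(|I|^{-1/(d+2)})$-correlated equilibrium.

\section{Lower Bounds}\label{sec:lower}

\subsection{Oblivious Adversaries}

The first result shows that, for Lipschitz and for smooth losses, knowing the interval in advance is worth only a polylogarithmic factor.

\begin{thm}[Optimality]\label{thm:lower}
Let $\cD$ be a compact metric space of diameter $1$, and let $\cL$ be all $1$-Lipschitz losses. For every $n\ge2$, every learner has
\[
\E\,\Swap([n])=\Omega\big(V_{1/2}(n)/\log^3n\big)
\]
on some sequence, with an absolute implied constant. For smooth losses on $[0,1]^d$ the corresponding bound is $\Omega_d(n^{(d+2)/(d+4)}/\log^3n)$.
\end{thm}

For convex losses we use the short intervals to force the learner onto a fine grid.

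\begin{thm}[Convex losses]\label{thm:convex}
Suppose that for every $T$ some learner has $\E\,\Swap(I)\le T^{o(1)}|I|^\beta$ for all intervals $I$ and all sequences of convex $1$-Lipschitz losses on $[0,1]^d$. Then $\beta\ge d/(d+1)$.
\end{thm}

\subsection{Adaptive Adversaries}

An adaptive adversary chooses $f_t$ after seeing $x_1,\dots,x_{t-1}$. The static discretization bound survives such an adversary, and so does strongly adaptive ordinary regret. Their combination does not. Low swap regret on short intervals forces the learner to repeat decisions, and the adversary can punish repetition.

\begin{thm}[Impossibility]\label{thm:adaptive}
Let $\tau$ divide $T$. For $1$-Lipschitz losses on $[0,1]$ there is an adaptive adversary against which every learner has $\E\,\Swap([T])\ge T/(512\tau)$, or $\E\,\Swap(I)\ge\tau/32$ for some fixed interval $I$ of length $\tau$.
\end{thm}

Taking $\tau$ to be a small power of $T$ rules out $T^{o(1)}|I|^\beta$ for every $\beta<1$, both here and in Theorem~\ref{thm:nobox}.

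\section{Future Work}

The main open problem is to attain Theorem~\ref{thm:main} in time polynomial in $T$ and the cover sizes. A second is to close the gap between $d/(d+1)$ and $(d+1)/(d+2)$ for convex losses. Finally, the adversary of Theorem~\ref{thm:adaptive} uses nonconvex losses, and we do not know whether convexity restores strong adaptivity against adaptive adversaries in general.

\clearpage
\appendix
\begin{center}{\Large\bf Supplementary Material}\end{center}

\section{Two Probabilistic Lemmas}

\begin{lem}\label{lem:tail}
Let $G([s..t])\ge0$ be determined by $f_1,\dots,f_t$. Suppose $G$ is subadditive over adjacent intervals, at most $1$ on single rounds, and $0$ on the empty interval. Let $e$ be an end time and $B>0$. Suppose $\E[G([s..\tau])\mid h]\le B$ for all $s\ge s_0$, all histories $h$ of length $s-1$, and all end times $\tau\le e$. Then $G([s_0..e])\le H(2B+1)$ with probability at least $1-2^{-H}$.
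\end{lem}
\begin{proof}
Cut $[s_0..e]$ into phases. A phase is completed at the first round in which its value of $G$ exceeds $2B$. By Markov's inequality, each phase is completed with conditional probability at most $1/2$. Every phase has value at most $2B+1$. Hence the bound can fail only if $H$ phases are completed.
\end{proof}

\begin{lem}\label{lem:anti}
Let $Z=\sum_{t\le T}p_t\xi_t$, where $p_t\in[0,1]$ and $\xi_t$ is a uniform sign independent of $p_1,\dots,p_t,\xi_1,\dots,\xi_{t-1}$. For every fixed interval $J$ of length $b$,
\[
\E|Z|\ge\tfrac14\sqrt b\,\theta^3,\qquad\text{where }\theta:=\tfrac1b\,\E\sum_{t\in J}p_t .
\]
\end{lem}
\begin{proof}
Let $W=\sum_{t\in J}p_t\xi_t$. It is a difference of two partial sums of the martingale, so $\E|W|\le2\E|Z|$. We have $\E W^2\ge b\theta^2$. The $i$th term of $W$ raises the fourth moment by at most $6(i-1)+1$, so $\E W^4\le3b^2$. H\"older's inequality gives $\E|W|\ge(\E W^2)^{3/2}/(\E W^4)^{1/2}\ge\theta^3\sqrt{b/3}$.
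\end{proof}

\section{Proof of Theorem~\ref{thm:nobox}}

The problem is classification with abstention. Let $\cD=\{\bot\}\cup([T]\times\{\pm1\})$. Each outcome $(j,\xi)\in[T]\times\{\pm1\}$ defines a loss: $1/4$ for $\bot$, $0$ for $(j,\xi)$, $1/4$ for $(j,-\xi)$, and $1$ for every other decision.

\emph{Part 1.} By the minimax theorem we may assume a known prior. Let $F_t$ be the conditional mean of $f_t$ given the past, and let $a_t$ minimize $F_t$. Put $m=\lceil n^{2/3}\rceil$. Play $a_t$ if it equals $a_s$ for at least $m$ earlier rounds $s$, and play $\bot$ otherwise. At most $1+n/m$ distinct decisions are played.

A played decision other than $\bot$ minimizes $F_t$. If $F_t(j,\xi)<F_t(\bot)$, then label $j$ has conditional probability above $3/4$, so $a_t\in\{(j,1),(j,-1)\}$. For each $j$, this happens in at most $2m$ rounds in which $\bot$ is played. Thus the swap regret measured with the losses $F_t$ is at most $2m$.

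Let $\nu_x$ count the plays of $x$. Apply Azuma's inequality along these plays, with a union bound over $x$, its swap target and $\nu_x$. With probability at least $1-1/T$, replacing $F_t$ by $f_t$ adds at most
\[
\sum_xO(\sqrt{\nu_x\log T})=O\big(\sqrt{n(1+n/m)\log T}\big)=O(n^{2/3}\sqrt{\log T}).
\]

\emph{Part 2.} In the $j$th block of $\tau$ rounds, use outcomes $(j,\xi_t)$ with independent uniform signs. Call a round of this block \emph{engaged} if its decision has label $j$. An engaged round has expected loss $1/8$, as does the fixed decision $(j,1)$. Any other round has loss at least $1/4$. The hypothesis therefore forces at least $\tau/2$ engaged rounds in expectation.

Let $Z_j$ be the sum of their signs. Map both $(j,\pm1)$ to the one favored by $Z_j$. Outside block $j$ this changes no loss. Inside it, the expected gain is $\E|Z_j|/8\ge\sqrt\tau/256$ by Lemma~\ref{lem:anti}. Sum over the $T/\tau$ blocks.\qed

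\section{Proof of Lemma~\ref{lem:hedge}}

Consider an epoch of length $\ell=2^r\le n$. If it is incomplete, pad it with zero losses, which can only add orders. For a distribution $p$ on $\cN$ and $w>0$, define
\[
\Phi_w(p,S):=-w\ln\sum_up(u)e^{-S(u)/w}=\min_q\big\{\langle q,S\rangle+w\KL(q\|p)\big\}.
\]
This is nondecreasing in $w$. Put $w_j=(j+1)/\eta$.

Take a node $v$ of height $j\ge1$. Let $S,S'$ be the total losses of its children, let $p'$ be the distribution of its right child, and put $K_v=\KL(p'\|p_v)$. The distribution $p'$ attains the minimum in $\Phi_{w_j}(p_v,S)$. Hence
\begin{align*}
\Phi_{w_j}(p_v,S+S')&=\Phi_{w_j}(p_v,S)+\Phi_{w_j}(p',S')\\
&\ge\Phi_{w_{j-1}}(p_v,S)+K_v/\eta+\Phi_{w_{j-1}}(p',S').
\end{align*}
At a leaf $t$, Hoeffding's lemma gives $\Phi_{w_0}(p_t,f_t)\ge\langle p_t,f_t\rangle-\eta/8$. At the root, $\Phi_{w_r}$ is at most the least total loss in $\cN$ plus $w_r\ln|\cN|\le H^2/\eta$. Summing over the tree,
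\begin{equation}\label{neg}
\sum_t\langle p_t,f_t\rangle+\frac1\eta\sum_vK_v\le\min_{u\in\cN}\sum_tf_t(u)+\frac{H^2}\eta+\frac{\eta\ell}8 .
\end{equation}

The sampling rule is a maximal coupling. So $u_v\sim p_v$ at every node, and the right child of $v$ issues an order with probability $\frac12\|p'-p_v\|_1\le\sqrt{K_v/2}$, by Pinsker's inequality. If this child has length $m_v$, the expected charge is at most
\[
A\sqrt{m_vK_v/2}\le K_v/\eta+\eta A^2m_v/8 .
\]
Also $\sum_vm_v\le H\ell$. By~\eqref{neg}, the priced regret of the epoch against $\cN$, including the root order, is at most
\[
\frac{H^2}\eta+\frac{\eta\ell(1+A^2H)}8+A\sqrt\ell=O(AH^{3/2}\sqrt\ell).
\]
The sum over epochs is geometric. Passing from comparators in $\cN$ to comparators in $\cD$ adds at most $\eps n$.\qed

\section{Proof of Lemma~\ref{lem:sq}}

Use one binary tree on $[2^r]$, where $r=\lceil\log_2T\rceil$, and put $w_j=(r+j)/(2r)\in[\frac12,1]$. We work with the unscaled loss, so that an order costs $25dA$.

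\emph{Centers.} Each node $v$ has a first step $a_v$ and a center $\mu_v\in[0,1]^d$. The root's center is arbitrary, and a left child inherits its parent's center. Let $v$ have height $j\ge1$ and children $v_1,v_2$ of length $m_v$. The center $\mu_{v_2}$ is the minimizer of
\[
q(u):=w_ja_v\|u-\mu_v\|^2+\sum_{t\in v_1}\|u-y_t\|^2 .
\]
Put $\Delta_v=\mu_{v_2}-\mu_v$. For any node $v$ of height $j$, define
\[
\Phi_v:=\min_u\Big\{w_ja_v\|u-\mu_v\|^2+\sum_{t\in v,\,t\le n}\|u-y_t\|^2\Big\}.
\]
If $v_2$ starts after step $n$, then $\Phi_v\ge\Phi_{v_1}$. Otherwise
\[
q(u)=q(\mu_{v_2})+(w_ja_v+m_v)\|u-\mu_{v_2}\|^2,\qquad q(\mu_{v_2})\ge\Phi_{v_1}+\frac{a_v}{2r}\|\Delta_v\|^2 .
\]
Since $w_ja_v+m_v\ge w_{j-1}a_{v_2}$, we get $\Phi_v\ge\Phi_{v_1}+\Phi_{v_2}+a_v\|\Delta_v\|^2/(2r)$. A leaf $t\le n$ has $\Phi_t=\frac t{t+2}\|\mu_t-y_t\|^2\ge\|\mu_t-y_t\|^2-2d/t$. At the root, $\Phi$ exceeds the least total loss by at most $d$. Therefore
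\begin{equation}\label{negsq}
\sum_{t\le n}\|\mu_t-y_t\|^2+\sum_v\frac{a_v\|\Delta_v\|^2}{2r}\le\min_u\sum_{t\le n}\|u-y_t\|^2+O(dr).
\end{equation}
Here and below, $v$ ranges over the nodes whose right child starts by step $n$.

\emph{Orders.} The root issues its center, and left children inherit decisions. Put $\theta_v=\min\{1,\sqrt{m_v}\|\Delta_v\|\}$. Independently with probability $\theta_v$, the right child issues $(u_v+\Delta_v/\theta_v,m_v)$. Otherwise it inherits $u_v$.

Then $u_t-\mu_t$ is a sum of independent centered vectors, one for each $v$ whose right child contains $t$. The vector of $v$ has norm at most $m_v^{-1/2}$ and second moment at most $\theta_v/m_v$. It vanishes if $\theta_v\in\{0,1\}$. Thus $\|u_t-\mu_t\|<4$, so $u_t\in\cD$. The randomization adds at most $\sum_v\theta_v$ to the expected loss.

With $A'=25dA+1$, the added loss and the orders cost at most $A'(1+\sum_v\theta_v)$ in expectation. At most $r$ nodes have $a_v=1$, and for these we use $\theta_v\le1$. For the others,
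\[
A'\theta_v\le\frac{a_v\|\Delta_v\|^2}{2r}+\frac{A'^2r\,m_v}{2a_v}.
\]
The first terms are absorbed by~\eqref{negsq}. At a fixed height, $a_v=1+2im_v$ with $i\ge1$, so $\sum m_v/a_v=O(r)$ per height. The total is $O(A'^2r^3)$. Dividing by $25d$ finishes the proof.\qed

\section{Proofs of Lemmas~\ref{lem:few}--\ref{lem:exp}}

The losses do not depend on the moves, so any policy can simulate $\pi$ while playing other moves. An alteration that is triggered by a history $h$ cannot lower the conditional expected cost given $h$. Otherwise it would lower the overall expected cost.

We use the following observation repeatedly.
\begin{quote}
$(*)$ Let $Q$ be a level-$j$ window. Suppose that throughout $Q$ the altered level-$j$ tag is a fixed function of the original level-$j$ tag, and has the same tier. Then no $D_i(Q)$ increases.
\end{quote}

\subsection*{Proof of Lemma~\ref{lem:few}}

Fix a level-$k$ window $Q$.

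\emph{Tier $H$ is rarely used.} Let $M_i$ count the rounds of $Q$ with $i_k\ge i$. Fix $i<H$, and draw once a rounding $\varrho(x)\in\cN_k$ for each $x\in\cX$. In each round of $Q$ with $i_k\ge i$, alter the move to
\[
(i_1,\dots,i_{k-1},\,i,\,H,\dots,H,\,\varrho(x)).
\]
No fee increases:
\begin{itemize}
\item At levels below $k$, observation $(*)$ applies, because those tags contain $i_k$ and $x$.
\item At level $k$, tiers below $i$ are unchanged, tier $i$ has at most $N_k$ tags, and higher tiers are empty.
\item At levels above $k$, the altered rounds have tier $H$ and are not counted.
\end{itemize}
In an altered round, the expected loss rises by at most $\eps_k$. The prices at levels above $k$ rise by at most $4H\sum_{j>k}\eps_j\le\eps_k$. If $i_k>i$, the level-$k$ term falls by at least $4\eps_k$. Optimality of $\pi$ gives
\[
0\le2\eps_k\E M_i-4\eps_k\E M_{i+1}.
\]
Hence $\E M_H\le2^{1-H}|Q|$. Summing over all windows and levels, tier $H$ is ever used with probability at most $2LT2^{-H}$.

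\emph{The excess is small.} Fix $s\in Q$ and a history $h$ of length $s-1$. For $j\le k$, let $Q_j$ be the level-$j$ window containing $s$. For each $j\le k$, set $i_j=H$ in all rounds $t\ge s$ of $Q_j$.

Tags at levels above $k$ are unchanged. The counts of $Q_j$ stop growing at round $s$. On any other window of level $j\le k$, the set of altered coordinates is constant and does not include $j$, so $(*)$ applies. Thus no fee increases. The alteration saves $b_k^\alpha$ times the growth of $X(Q)$ from round $s$ on. The prices rise by at most
\[
\sum_{j\le k}4H\eps_jn_j\le\sum_{j\le k}8HN_jb_j^\alpha\le8H^2N_kb_k^\alpha,
\]
where we used $\eps_jb_j=b_j^\alpha$.

So the conditional expected growth of $X(Q)$ from any round on is at most $8H^2N_k$. The excess is nondecreasing and grows by at most $1$ per round. By Lemma~\ref{lem:tail}, $X(Q)\le17H^3N_k$ except with probability $2^{-H}$. There are at most $LT$ windows.

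If tier $H$ is unused and this bound holds, then $Q$ has at most $HN_k+X(Q)\le18H^3N_k$ tags. It has no more decisions than tags.\qed

\subsection*{Proof of Lemma~\ref{lem:straddle}}

We use induction on $k$. Level-$1$ windows are single rounds, so no level-$1$ tag straddles $s$.

Let $k\ge2$, and suppose some level-$k$ tag with decision $x$ straddles $s$. Let $g^*$ be the cheapest level-$k$ tag with decision $x$ that is used before round $s$ in the level-$k$ window containing $s$. Let $g\ne g^*$ be a straddling tag with decision $x$. It is used in some round $t\ge s$ of this window. Let $g'=(i,g)$ be the level-$(k-1)$ tag of round $t$, and let $Q'$ be the level-$(k-1)$ window containing $t$. We claim that $g'$ straddles $s$.

If not, the first use of $g'$ in $Q'$ occurs in a round $t_0\ge s$. Upon the history before $t_0$, replace $g'$ by $(i,g^*)$ in all of its uses in $Q'$. The losses are unchanged, and the prices fall strictly. At levels below $k$, observation $(*)$ applies. At levels $k$ and above, the substituted tags are suffixes of $g^*$, which have already been used in their windows. So no fee increases. This contradicts the optimality of $\pi$.

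The map $g\mapsto g'$ is injective, so there are at most $1+(k-2)$ straddling level-$k$ tags with decision $x$.\qed

\subsection*{Proof of Lemma~\ref{lem:exp}}

After history $h$, run one copy of the nested learner for each $x\in\cX$. Copy $x$ takes a step in each round of $[s..\tau]$ in which $\pi$ plays $x$. When it issues an order $(u,m)$, draw a rounding $\tilde u\in\cN_k$ of $u$, once for that order. Call the order \emph{short} for level $j$ if $m\le b_j$, and \emph{long} otherwise.

In a round $t\in[s..\tau]$, take the shortest order of copy $x_t$ that covers the current step. Play its decision $\tilde u$. Set $i_j=H$ at the levels for which this order is short, and keep the other tiers chosen by $\pi$. Outside $[s..\tau]$, follow $\pi$. We bound the added prices and fees at a fixed level $j$.

\emph{Prices.} A short order governs at most $m$ rounds. It adds at most
\[
4H\eps_jm=4Hb_j^{\alpha-1}m\le4Hm^\alpha .
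\]

\emph{Fees.} For each long order of copy $x$, place two $x$-marks in time. One goes just before the first round that it covers, and the other just after the last round of $[s..\tau]$ that it covers.

Consider an original level-$j$ tag $g$ with decision $x$, within one level-$j$ window. The $x$-marks divide its uses into groups. Their number is at most one plus the number of $x$-marks that $g$ straddles. All rounds in a group are covered by the same long orders.

Within a group, rounds governed by a short order have tier $H$ and are not counted. The remaining rounds are all governed by the same long order, or else they all lie outside $[s..\tau]$. So they share one altered tag, whose tier is that of $g$.

It follows that the total excess at level $j$ rises by at most the number of pairs consisting of an $x$-mark and an original tag with decision $x$ that straddles it. By Lemma~\ref{lem:straddle}, each long order accounts for at most $2L$ such pairs. It therefore adds at most $2Lb_j^\alpha\le2Hm^\alpha$ in fees.

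\emph{Conclusion.} Summing over the $L\le H$ levels, each order adds at most $4H^2m^\alpha=Am^\alpha$ to the prices and fees. Given the whole loss sequence, each copy faces a fixed sequence of length $\nu_x$, so its priced regret bound applies. Rounding adds at most $\eps_k\nu_x$ to its expected loss. Thus, averaged over the randomness of the alteration, the cost changes by at most
\[
-\Swap([s..\tau])+\sum_{x:\,\nu_x\ge1}\big(c\nu_x^\alpha+2\eps_k\nu_x\big).
\]
By optimality, the conditional expectation of this quantity given $h$ is nonnegative.\qed

\section{Proofs of Theorem~\ref{thm:meta} and Corollary~\ref{cor:cal}}

\begin{proof}[Proof of Theorem~\ref{thm:meta}]
For $n\in[T]$ put $U(n):=\min_{k\in[L]}\{\eps_kn+N_k^{1-\alpha}n^\alpha\}$. We first check that
\begin{equation}\label{UV}
U(n)\le2(4H+1)V_\alpha(n).
\end{equation}
Raising $\eps$ to $\max\{\eps,1/T\}$ at most doubles the expression defining $V_\alpha$, since that expression is at least $1$. If then $N(\eps)\le T$, take the level $k$ with $\eps\le\eps_k<(4H+1)\eps$. If $N(\eps)>T$, the expression is at least $n$, while $k=1$ gives $U(n)\le2n$.

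\emph{A known prior.} Fix a finitely supported prior and its optimal policy $\pi$. Let $\tau^*$ be the largest $t\le T$ such that the moves of rounds $1,\dots,t$ respect all the bounds of Lemma~\ref{lem:few}. Each move is determined before its round, so $\tau^*$ is an end time.

Fix $I=[I_1..I_2]$, and let $k$ attain $U(|I|)$. The interval meets at most $2+|I|/n_k$ level-$k$ windows. So the number $M$ of distinct decisions in $I\cap[\tau^*]$ is at most $36H^3(N_k+|I|/b_k)$. By concavity, on every subinterval of $I\cap[\tau^*]$,
\[
\sum_{x:\,\nu_x\ge1}\nu_x^\alpha\le M^{1-\alpha}|I|^\alpha\le36H^3\big(N_k^{1-\alpha}|I|^\alpha+\eps_k|I|\big)=36H^3U(|I|).
\]
By Lemma~\ref{lem:exp}, we may apply Lemma~\ref{lem:tail} to $G=\Swap$ with $s_0=I_1$, $e=\min\{I_2,\tau^*\}$ and $B=38cH^3U(|I|)$. Take a union bound over $I$ and the event $\tau^*<T$. Except with probability $(T^2+3LT)2^{-H}\le1/T$,
\begin{equation}\label{goal}
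\Swap(I)\le77cH^4U(|I|)\qquad\text{for all intervals }I .
\end{equation}

\emph{Minimax.} Since $\cX$ is finite, there is a finite $\cL_0\subseteq\cL$ that approximates every $f\in\cL$ to within $1/T$ on $\cX$. Consider the finite zero-sum game in which one player picks a deterministic learner with decisions in $\cX$, the other picks a sequence in $\cL_0^T$, and the first pays $1$ if~\eqref{goal} fails. We have shown that every mixed strategy of the second player has a response that pays at most $1/T$. By von Neumann's minimax theorem, one randomized learner pays at most $1/T$ on every sequence in $\cL_0^T$.

For general losses, feed this learner their approximations in $\cL_0$. The swap regret with targets in $\cX$ changes by at most $2$. Allowing targets in $\cD$ adds at most $\eps_k|I|\le U(|I|)$, by the definition of a cover. Now apply~\eqref{UV}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cal}]
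Take the problem of Lemma~\ref{lem:sq}. Unbiased rounding to a grid of mesh at most $\sqrt\eps$ shows that $N(\eps)=O_d(\eps^{-d/2})$. Hence $V_0(n)=O_d(n^{d/(d+2)})$, and Theorem~\ref{thm:meta} applies with $\alpha=0$.

Project each decision onto $Y$. This increases no loss and can only merge decisions, so it does not increase swap regret. The unscaled swap regret of the projected forecasts equals $\sum_p\nu_p\|\bar y_p-p\|^2$. The second bound follows by Cauchy--Schwarz.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}

We use a randomly pruned tree, following the lower bounds of~\cite{ddfg,pr}, to force the learner to use many decisions. The tree has small loss differences. A distant decision $o$ supplies noise of constant size.

\emph{A finite problem.} Let $\gamma\in(0,1/16]$ and $\eps\in(0,1]$ satisfy $\eps^2n\ge8$. Put $\kappa=\gamma\eps/12288$ and $b=\lfloor\eps^{-2}\rfloor$. Let $r\ge1$ be the largest integer with $2^{r+2}\le\eps^2n$, and put $n'=2^rb\in[n/16,n]$. The actions are $o$ and the nodes of a complete binary tree of depth $r$. There are at most $\eps^2n/2$ nodes.

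Assign $b$ consecutive rounds to each leaf, from left to right. Prune each internal node independently with probability $1/(2r)$. A round is \emph{dead} if its leaf lies in the right subtree of a pruned node, or if it comes after round $n'$. Otherwise it is \emph{live}. The expected number of live rounds is at least $n'/2$.

In a dead round all gains $g_t$ are zero. In a live round:
\begin{itemize}
\item a node of depth $j$ on the path to the current leaf gains $\kappa j/r$;
\item every other node gains $-\kappa$;
\item $o$ gains $-\kappa+\gamma\xi_t$, where $\xi_t$ is an independent uniform sign.
\end{itemize}
For a learner that plays distributions $p_t$, put
\[
R_v=\max_u\sum_tp_t(v)(g_t(u)-g_t(v))\ge0,\qquad R=\sum_vR_v .
\]
We claim that $\E R\ge\kappa n'/(60r^3)$. Suppose not.

Let $a_v$ and $c_v$ be the total weights on $v$ in live rounds with $v$ on and off the path, respectively. The action $o$ is always off the path. Swapping $v$ to the root gives $\E R_v\ge\kappa\E(c_v-a_v)$.

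For an internal node $v$, write $a_v=a'+a''$ according to whether the current leaf lies in its left or right subtree. If $v$ is pruned, swapping to its left child gains $\kappa a'/r$. The weight $a'$ is independent of whether $v$ is pruned, so $\kappa\E a'\le2r^2\E R_v$. Swapping to the right child gives $R_v\ge\kappa a''/r-2\kappa a'$. Together these yield $\kappa\E a_v\le7r^3\E R_v$. Therefore
\[
\frac{n'}2\le\sum_v\E(a_v+c_v)\le2\sum_{\text{leaves }v}\E a_v+\frac{15r^3}\kappa\E R .
\]
It follows that $\E a_v/b$ averages at least $1/8$ over the leaves.

Swapping a leaf $v$ to $o$ gives $R_v\ge\gamma[Z_v]_+-2\kappa a_v$, where $Z_v=\sum_{t\text{ live}}p_t(v)\xi_t$ has mean zero. By Lemma~\ref{lem:anti} and the convexity of $\theta^3$,
\[
\E R\ge\frac\gamma2\cdot\frac{2^r\sqrt b}{4\cdot8^3}-2\kappa n'\ge\Big(\frac{\gamma\eps}{4096}-2\kappa\Big)n'=\kappa n' .
\]
This contradiction proves the claim. Thus $\E R=\Omega(\gamma\eps n/\log^3n)$.

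\emph{Embedding.} Identify the actions with points of $\cD$. Suppose they have bumps $\phi_v:\cD\to[0,1]$ that are nonzero on disjoint sets, with $\phi_v(v)=1$. Use the losses
\[
f_t(x)=\tfrac12-\sum_v\phi_v(x)g_t(v).
\]
The root always gains $0$. So playing $x$ amounts to playing the distribution $p^x$ that gives weight $\phi_v(x)$ to $v$ and the remaining weight to the root. For any map $\sigma$ on the actions, sending $x$ to its best target gains at least as much as sending it to $\sigma(v)$ with $v\sim p^x$. Hence $\Swap([n])\ge R$.

\emph{Lipschitz losses.} Let $\rho$ be the metric, $\gamma=1/16$, and $\eps=V_{1/2}(n)/(2n)\le1$. The definition of $V_{1/2}$ gives $N(\eps)\ge\eps^2n$. A maximal $\eps$-separated set is an $\eps$-cover, so it has at least $\eps^2n$ points. Of two points at distance $1$, one is at distance at least $1/2$ from at least half of this set. Call it $o$, and put $\phi_o=[1-4\rho(\cdot,o)]_+$.

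If $\eps^2n\ge8$, place the tree nodes in that half and put $\phi_v=[1-4\rho(\cdot,v)/\eps]_+$. Each term of $f_t$ is $\frac12$-Lipschitz, and at most two terms are nonzero at a given pair of points. Hence $f_t\in\cL$, and the bound follows.

If $\eps^2n<8$, then $V_{1/2}(n)<6\sqrt n$. The losses $\frac12+\gamma\xi_t\phi_o$ already force ordinary regret $\Omega(\sqrt n)$.

\emph{Smooth losses.} Take $\eps=n^{-2/(d+4)}$, so that $\eps^2n=\eps^{-d/2}$. Put a smooth bump of constant radius for $o$ in one half of the cube. In the other half, put $\lfloor\eps^{-d/2}\rfloor$ disjoint rescaled bumps of radius $\Theta_d(\sqrt\eps)$. Their second derivatives are $O_d(1/\eps)$, and their coefficients are at most $\gamma\eps$ in absolute value. So $f_t$ has $1$-Lipschitz gradient if $\gamma$ is a small enough constant depending on $d$. The case $\eps^2n<8$ is handled as before.\qed

\section{Proof of Theorem~\ref{thm:convex}}

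For $d=1$ this is the usual $\Omega(\sqrt T)$ bound on ordinary regret. Let $d\ge2$, and suppose $1-\beta=(1+\gamma)/(d+1)$ with $\gamma>0$. Fix an integer $\ell\ge(d+1)/\gamma$. Let $B$ be a large integer, and put $b=B^{2\ell}$ and $T=B^{(d+1)\ell}$.

Divide time into blocks of length $b$, indexed by $(j_1,\dots,j_\ell)$ with $j_i\in[0..B-1]^{d-1}$. Order them so that $j_1$ varies fastest, then $j_2$, and so on. A block has center $\sum_ij_iB^{-i}$. This is the classical digit-reversal order. Write decisions as $(x,z)\in[0,1]^{d-1}\times[0,1]$, and use
\[
f_t(x,z)=\tfrac14\big(1+\|x-q_t\|_\infty+\xi_tz\big),
\]
where $q_t$ is the current center and $\xi_t$ is an independent uniform sign.

\emph{The learner must track the centers.} For $i\ge1$, let $M_i$ be the expected number of rounds with $\|x_t-q_t\|_\infty\ge B^{-i}/2$. Put $M_0=0$. For $0\le i<\ell$, cut time into windows of length $W_i=bB^{(d-1)i}$. The centers within a window are $B^{-i}$-separated.

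Fix a window and a decision $(x,z)$. Let $q$ be a center of the window nearest to $x$, at distance $\delta$. Call a use of this decision \emph{own} if $q_t=q$, and \emph{foreign} otherwise. Foreign uses are at distance at least $B^{-i}/2$ from $q_t$, and there are none if $i=0$.

Swapping $(x,z)$ to $(q,z)$ gains at least $\frac\delta4(\#\text{own}-\#\text{foreign})$. So if $\delta\ge B^{-i-1}/2$, then $\#\text{own}$ is at most $\#\text{foreign}$ plus $8B^{i+1}$ times this decision's contribution to the window's swap regret. Summing over decisions and windows,
\[
M_{i+1}\le2M_i+8B^{i+1}W_i^{\beta-1}\,T^{1+o(1)} .
\]
We have $W_i\ge B^{(d+1)i}$ and $W_i\ge B^{2\ell}$. Hence $B^{i+1}W_i^{\beta-1}\le B^{1-2\ell\gamma/(d+1)}\le1/B$. Since $\ell$ is fixed, $M_\ell=o(T)$ as $B\to\infty$.

\emph{Tracking is costly.} The open balls of radius $B^{-\ell}/2$ around the $T/b$ centers are disjoint. For each center $q$, let $Z_q$ be the sum of $\xi_t$ over all rounds with $x_t$ in its ball. For decisions in this ball, keep $x$, and replace $z$ by $1$ if $Z_q<0$ and by $0$ otherwise. The expected gain is $\frac18\sum_q\E|Z_q|$.

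By Lemma~\ref{lem:anti} and $M_\ell=o(T)$, this gain is $\Omega(T/\sqrt b)=\Omega(T^{d/(d+1)})$. That contradicts the assumed bound on $[T]$.\qed

\section{Proof of Theorem~\ref{thm:adaptive}}

Cut time into windows of length $\tau$. Let $P_t$ be the set of decisions played earlier in the window of round $t$. Put $\delta=1/(16\tau)$, draw independent uniform signs $\xi_t$, and use
\[
f_t(x)=\tfrac14+\tfrac12\big[\delta-\mathrm{dist}(x,P_t)\big]_++\tfrac14\xi_tx .
\]
The middle term is zero when $P_t$ is empty. These losses are $1$-Lipschitz with values in $[0,1]$. Call round $t$ a \emph{repeat} if $x_t\in P_t$.

\emph{Many repeats.} Suppose the expected number of repeats is at least $T/8$. The middle term charges the learner $\delta/2$ in each repeat. It charges a uniformly random fixed decision at most $\tau\delta^2/2=\delta/32$ per round on average. The last term has mean zero for both. So even the expected ordinary regret on $[T]$ is at least
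\[
\delta T/16-\delta T/32=T/(512\tau).
\]

\emph{Few repeats.} Otherwise some window $I$ has at most $\tau/8$ repeats in expectation. Then, in expectation, at most $\tau/4$ of its rounds use a decision that occurs more than once in $I$.

Let $u_t=0$ if $\xi_t=1$, and $u_t=1$ otherwise. Then $\E|x_t-u_t|=1/2$. For each decision that occurs only once in $I$, say in round $t$, swap it to $u_t$. This gains at least $|x_t-u_t|/4-\delta/2$. Hence
\[
\E\,\Swap(I)\ge\frac14\Big(\frac\tau2-\frac\tau4\Big)-\frac{\tau\delta}2=\frac\tau{16}-\frac1{32}\ge\frac\tau{32}.\qquad\square
\]

\end{document}
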